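# Sharp Entropy Thresholds for Disclosure Prevention with Pointwise Maximal Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saeidian, Cervia, Oechtering and Skoglund proved that a mechanism with pointwise maximal leakage (PML) at most $\epsilon$ cannot make any adversary certain of an attribute whose min-entropy exceeds $\epsilon$. This paper strengthens that theorem in two ways. For a single secret, we give a sharp lower bound on the uncertainty left to each adversary. For databases, we assume only that the leakage about each individual record is bounded, under all product priors with marginals in a convex set $\mathcal P$. We prove that every attribute of $k$ records with entropy above $\epsilon+(k-1)(R^*+O(\epsilon))$ is then protected, where $R^*$ has a single-letter formula. The case $k=1$ is the original theorem. The constant $R^*$ is optimal for every $\mathcal P$, and it vanishes only when the guarantee is differential privacy. We also find the optimal rates for two weaker notions of disclosure, and show that the three rates can all differ.

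## 1. Introduction

Differential privacy limits the effect of one record on the output of an algorithm (Dwork et al., 2006). Inferential guarantees instead limit how far an observer's beliefs can move. They were long viewed with suspicion, because useful mechanisms cannot prevent every inference (Dwork and Naor, 2010) and cannot protect against every prior (Kifer and Machanavajjhala, 2011).

Saeidian et al. (2025a) showed that a meaningful inferential guarantee is nevertheless available. They separate low-entropy *global* attributes of a secret, which may be revealed, from high-entropy *local* attributes, which should not be. Their main theorem locates the boundary: if *pointwise maximal leakage* (PML) is at most $\epsilon$, then no attribute of entropy above $\epsilon$ is disclosed to any adversary.

This theorem leaves two gaps. First, disclosure there means complete certainty, so the theorem does not say how close to certainty an adversary can come. Its authors leave open other notions of disclosure, and the restrictions on the adversary that they would require. Second, PML analyses of database mechanisms bound the leakage about *one record at a time* (Saeidian et al., 2025a, Section 4; Saeidian et al., 2025b; Zhao et al., 2026). From such a bound, the theorem says nothing about an attribute that involves two or more records.

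### 1.1. Overview and Contributions

We address both gaps. Our main result concerns the second. Suppose that records are drawn independently from $P$, and that the per-record guarantee holds for all product priors with marginals in a closed convex set $\mathcal P\ni P$. Define

$$
m(d)=\max_{T\in\mathcal P}T(d),\qquad
R(Q)=\sum_d Q(d)\log\frac{Q(d)}{P(d)\,m(d)},\qquad
R^*=\min_{Q\in\mathcal P}R(Q).
\tag{1}
$$

We show that, in the high-privacy regime, the boundary between protected and unprotected attributes lies at $R^*$ nats per record. Our contributions are the following.

- For a single secret, we bound the posterior entropy of every adversary, and show that the bound is attained (Theorem 3.1). Protection is uniform along a sequence of secrets precisely when the true prior is contiguous to the adversary's (Corollary 3.2).
- We extend disclosure prevention to attributes of any number of records under a per-record guarantee (Theorem 4.2). The rate $R^*$ cannot be lowered for any $\mathcal P$ (Theorem 4.3).
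- If disclosure means near-certainty for an adversary with marginal $Q\in\mathcal P$, the optimal rate is $R(Q)$ (Theorems 4.2 and 4.3).
- If disclosure is measured by the loss of entropy, we find the optimal rate for every $\epsilon>0$ (Theorem 4.5).

## 2. Preliminaries

### 2.1. Notation and Terminology

The secret $X$ takes finitely many values, and its true distribution $P_X$ has full support. An *adversary* is a full-support prior $Q_X$. We identify distributions with their mass functions and write $\mathbb E_T g=\sum_xT(x)g(x)$. Logarithms are natural, and $D_{\mathrm{KL}}$ denotes relative entropy.

For an outcome $y$ of a mechanism $P_{Y\mid X}$, let $h_y(x)=p_{Y\mid X=x}(y)$ be its likelihood. Outcomes with $h_y\equiv0$ are discarded. An *attribute* is a finite random variable $U$ satisfying the Markov chain $U-X-Y$. Writing $a_u(x)=P_{U\mid X=x}(u)$, the adversary's posterior is

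$$
Q_{U\mid Y=y}(u)=\frac{\mathbb E_{Q_X}[h_ya_u]}{\mathbb E_{Q_X}h_y}.
$$

We call its largest value the adversary's *confidence*. Unless stated otherwise, entropy means min-entropy under the true distribution, $H_\infty(P_U)=-\log\max_uP_U(u)$.

### 2.2. Pointwise Maximal Leakage and Disclosure

PML is the largest loss of entropy that an outcome causes in any attribute. By Saeidian et al. (2023, Theorem 1),

$$
\ell_{P_X}(X\to y):=\sup_U\big[H_\infty(P_U)-H_\infty(P_{U\mid Y=y})\big]
=\log\frac{\max_xh_y(x)}{\mathbb E_{P_X}h_y}.
\tag{2}
$$

A mechanism satisfies $(\epsilon,P_X)$-PML if this quantity is at most $\epsilon$ for every $y$. It *discloses* $U$ to $Q_X$ if $\inf_yH_\infty(Q_{U\mid Y=y})=0$. The result we improve is the following.

**Theorem 2.1** (Saeidian et al., 2025a, Theorem 3.5). *A mechanism satisfying $(\epsilon,P_X)$-PML discloses no attribute with $H_\infty(P_U)>\epsilon$ to any adversary.*

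## 3. Disclosure Prevention for a Single Secret

We begin in the setting of Theorem 2.1 and ask how much uncertainty must remain. The results of this section are proved in Appendix A.

### 3.1. How Close to Certainty Can an Adversary Come?

The answer depends on how well the two priors can be told apart. For $t\in[0,1]$, define the Neyman–Pearson function

$$
\beta(t)=\min\{\mathbb E_{Q_X}\varphi:\ 0\le\varphi\le1,\ \mathbb E_{P_X}\varphi\ge t\},
$$

and put $\beta(t)=1$ for $t>1$. Order the values of $X$ by increasing $Q_X/P_X$. The Neyman–Pearson lemma states that $Q_X(B)=\beta(P_X(B))$ for every initial segment $B$ of this order.

**Theorem 3.1** (Residual uncertainty). *Let $H>\epsilon\ge0$, $s=e^{-\epsilon}$ and $q=e^{-H}$. If the mechanism satisfies $(\epsilon,P_X)$-PML and $H_\infty(P_U)\ge H$, then for every adversary and every outcome,*

$$
H_\infty(Q_{U\mid Y=y})\ge\log\left(1+\frac{\beta(s-q)}{1-\beta(1-q)}\right).
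\tag{3}
$$

*Conversely, let $\epsilon>0$. If there are initial segments of $P_X$-mass $s-q$ and $1-q$, then some such mechanism, attribute and outcome attain equality. In general, if $p:=\max_xP_X(x)<q$, then some such mechanism, attribute and outcome satisfy*

$$
H_\infty(Q_{U\mid Y=y})\le\frac{\beta(s-q+2p)}{q-p}.
\tag{4}
$$

The right side of (3) is positive, so Theorem 2.1 follows. When $Q_X=P_X$, it equals $H-\epsilon$.

### 3.2. Which Adversaries Can Be Kept Uncertain?

Consider a sequence of secrets with true priors $P_n$ and adversaries $Q_n$. Let $r_n(\epsilon,H)$ be the infimum of the adversary's posterior entropy over all $(\epsilon,P_n)$-PML mechanisms, all outcomes, and all attributes of entropy at least $H$. Recall that $P_n$ is *contiguous* to $Q_n$ if $Q_n(A_n)\to0$ implies $P_n(A_n)\to0$.

**Corollary 3.2.** *Suppose $\max_xP_n(x)\to0$. Then $\liminf_nr_n(\epsilon,H)>0$ for all $0<\epsilon<H$ if and only if $P_n$ is contiguous to $Q_n$.*

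This identifies the restriction on the adversary that a robust version of Theorem 2.1 needs. For instance, take $P_n=P^n$ and $Q_n=Q^n$ with $Q\ne P$. Stein's lemma gives $\beta(t)=e^{-nD_{\mathrm{KL}}(P\|Q)+o(n)}$ for each fixed $t\in(0,1)$ (Csiszár and Körner, 2011). By (3) and (4), $r_n(\epsilon,H)$ decays at this same exponential rate.

## 4. Disclosure Prevention for Databases

Now let $X=(D_1,\dots,D_n)$, with records drawn independently from a full-support distribution $P$ on a finite set $\mathcal D$. Fix a closed convex set $\mathcal P$ of distributions on $\mathcal D$ that contains $P$. Write $\mathcal P^{\otimes n}$ for the set of products $T=T_1\times\dots\times T_n$ with all $T_i\in\mathcal P$. Let $T^{i\to d}$ denote $T$ with its $i$-th factor replaced by the point mass at $d$. The results of this section are proved in Appendix B.

**Definition 4.1** (Per-record PML). A mechanism satisfies *per-record $(\epsilon,\mathcal P)$-PML* if $\ell_T(D_i\to y)\le\epsilon$ for all $i$, all $y$, and all full-support $T\in\mathcal P^{\otimes n}$.

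By (2) and continuity, this says that each likelihood $h=h_y$ satisfies

$$
\mathbb E_{T^{i\to d}}h\le e^\epsilon\,\mathbb E_Th
\qquad\text{for all }T\in\mathcal P^{\otimes n},\ i\in\{1,\dots,n\},\ d\in\mathcal D.
\tag{5}
$$

Both sides are affine in each factor of $T$, so assuming that $\mathcal P$ is closed and convex loses no generality. When $\mathcal P$ is the whole simplex, the definition is equivalent to $\epsilon$-differential privacy (Saeidian et al., 2025a, Theorem 4.2). When $\mathcal P=\{T:\min_dT(d)\ge\alpha\}$, it is the guarantee studied by Zhao et al. (2026).

### 4.1. Entropy Thresholds for Attributes of Many Records

Recall $m$, $R$ and $R^*$ from (1). The minimum defining $R^*$ is attained at a full-support distribution $Q^*$ (Lemma B.1). For full-support $Q\in\mathcal P$, put

$$
\phi_Q(d)=\log\frac{Q(d)}{P(d)m(d)},\qquad b(Q)=\max_d\phi_Q(d)-\min_d\phi_Q(d).
$$

An *attribute of $k$ records* is one whose kernel depends on only $k$ coordinates of $X$.

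**Theorem 4.2** (Disclosure prevention via per-record PML). *Suppose the mechanism satisfies per-record $(\epsilon,\mathcal P)$-PML. Let $U$ be an attribute of $k\ge1$ records, and let $H=H_\infty(P_U)$.*

1. *The attribute $U$ is not disclosed to any adversary, including adversaries with correlated priors, if*
$$
H>\epsilon+(k-1)\big[R^*+(1+b(Q^*))\epsilon\big].
$$
2. *Let $Q\in\mathcal P$ have full support. After any outcome, the confidence $\gamma$ of the adversary $Q^n$ satisfies*
$$
\gamma H\le k\big[R(Q)+(1+b(Q))\epsilon\big]+\log2.
$$
3. *Suppose further that $Q$ is an interior point of $\mathcal P$ within the simplex. For each $\delta>0$ there is $c=c(\mathcal P,P,Q,\delta)>0$ such that $\epsilon\le c$ and $H\ge k(R(Q)+\delta)$ imply $\gamma\le2e^{-ck}$.*

Taking $n=k=1$ and $\mathcal P=\{P\}$ in part 1 gives exactly Theorem 2.1. None of the bounds depends on the size $n$ of the database. The next theorem shows that both rates are optimal.

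**Theorem 4.3** (Sharpness). *Let $Q\in\mathcal P$ have full support. There is $C=C(\mathcal P,P,Q)$ such that the following hold for all $n\ge1$ and $0<\epsilon\le1$, with $\Delta=C\sqrt{n\log(2n/\epsilon)}$.*

1. *Some mechanism satisfying per-record $(\epsilon,\mathcal P)$-PML discloses, to every adversary, an attribute of entropy at least $nR^*-\Delta$.*
2. *There are a mechanism satisfying per-record $(\epsilon,\mathcal P)$-PML and an attribute of entropy at least $nR(Q)-\Delta$ about which the adversary $Q^n$ has confidence at least $1-\epsilon$ after every outcome.*

Thus the largest entropy of an attribute that can be disclosed is

$$
nR^*+O\Big(n\epsilon+\sqrt{n\log(2n/\epsilon)}\Big).
$$

This is $nR^*+o(n)$ whenever $\epsilon\to0$ and $\log(1/\epsilon)=o(n)$. In the same regime, the threshold for confidence tending to one is $nR(Q)+o(n)$. If $Q$ is interior, then above this threshold by a linear margin the confidence is exponentially small.

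The identity $R(Q)=D_{\mathrm{KL}}(Q\|P)+\mathbb E_Q\log(1/m)$ explains the two extreme cases. If $\mathcal P=\{P\}$, then $R^*$ is the Shannon entropy of $P$. On the other hand, $R^*=0$ if and only if $m\equiv1$, that is, if and only if $\mathcal P$ is the whole simplex. So every relaxation of differential privacy obtained by shrinking $\mathcal P$ permits disclosure of an attribute with entropy linear in $n$, however small the constant $\epsilon>0$ is.

**Example 4.4.** Let $\mathcal P=\{T:\min_dT(d)\ge\alpha\}$. Then $m$ is constant, $Q^*=P$, $b(P)=0$, and

$$
R^*=-\log\big(1-(|\mathcal D|-1)\alpha\big).
$$

Every attribute of $k$ records with entropy above $k\epsilon+(k-1)R^*$ is protected. In this case, the mechanism in Theorem 4.3(2) with $Q=P$ is deterministic and outputs the attribute itself. For uniform bits and $\alpha=0.3$, we get $R^*\approx0.357$. Asymptotically, about half of the entropy of the database can then be published without noise, and no larger fraction can be disclosed.

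### 4.2. How Much Entropy Can Be Lost?

A third notion of disclosure counts any large loss of entropy, even if much uncertainty remains. By (2), this is the PML about a group of records. Let

$$
\mathcal F=\{f:\mathcal D\to[0,\infty)\ :\ \mathbb E_Pf=1,\ \max f\le e^\epsilon\mathbb E_Sf\text{ for all }S\in\mathcal P\}.
$$

Let $\Lambda_\epsilon$ be the largest $\lambda$ for which some $d\in\mathcal D$ and $f\in\mathcal F$ satisfy

$$
\mathbb E_Sf\ge e^\lambda S(d)\qquad\text{for all }S\in\mathcal P.
\tag{6}
$$

It exists by compactness. Put $\mu=\min_dm(d)$. Taking $f\equiv1$, and using $\max f\le e^\epsilon$ for $f\in\mathcal F$, shows that $\log(1/\mu)\le\Lambda_\epsilon\le\log(1/\mu)+\epsilon$.

**Theorem 4.5** (Entropy loss). *Under per-record $(\epsilon,\mathcal P)$-PML, every attribute $U$ of $k$ records and every outcome satisfy*

$$
H_\infty(P_{U\mid Y=y})\ge H_\infty(P_U)-\epsilon-(k-1)\Lambda_\epsilon.
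$$

*Conversely, for all $\epsilon>0$ and $n\ge2$, some such mechanism has an outcome with*

$$
\ell_{P^n}(X\to y)\ge(n-1)\Lambda_\epsilon-1-\log\Big(1+\frac n{e^\epsilon-1}\Big).
$$

The rate $\Lambda_\epsilon$ is therefore exact for every $\epsilon>0$. It is also the best rate obtainable by first bounding the PML of the whole database and then applying Theorem 2.1. That route can be far from optimal.

**Example 4.6.** Let $\mathcal D=\{0,1\}$, $\mathcal P=\{T:0.05\le T(1)\le0.5\}$ and $P(1)=0.25$. Then $m(1)=0.5$ and $m(0)=0.95$. The distribution proportional to $Pm$ lies in $\mathcal P$, so it is $Q^*$. Hence

$$
R^*=-\log0.8375\approx0.177,\qquad R(P)\approx0.212,\qquad\lim_{\epsilon\to0}\Lambda_\epsilon=\log2\approx0.693.
$$

Certainty, near-certainty and entropy loss have three different rates, even for an adversary who knows $P$.

## 5. Other Related Works

**Inferential guarantees.** Saeidian et al. (2024) study lower bounds on the information density alongside PML. Grosse et al. (2026) study contraction under priors bounded away from zero, and Wu et al. (2026) study per-record leakage against entropy-constrained adversaries. Neyman–Pearson functions are a standard tool for bounding reconstruction attacks (Hayes et al., 2023). There they compare output distributions, whereas (3) compares priors.

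**Disclosure without individual leakage.** Bhaskar et al. (2011) use the randomness of the data to answer queries without noise. Rassouli et al. (2020) show that, for one known prior, almost all the entropy of a dataset can typically be released by an output independent of each record. This is the counterpart of our case $\mathcal P=\{P\}$. At the other extreme, the max-information of a differentially private algorithm is $O(n\epsilon)$ (Dwork et al., 2015). To our knowledge, the thresholds for general $\mathcal P$ are new.

**Resolvability.** Our constructions use random selection as in channel resolvability (Han and Verdú, 1993) and high-probability soft covering (Cuff, 2016). For uniform bits, the rate in Example 4.4 is the redundancy known from order-infinity resolvability and the smoothing of codes (Yu and Tan, 2019; Pathegama and Barg, 2023). We do not claim that special case of the construction as new. The function $m$ is the maximum-likelihood envelope of Shtarkov (1987).

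## 6. Conclusions

The distinction between local and global attributes survives both a weaker privacy guarantee and weaker notions of disclosure:

- For a single secret, the residual uncertainty is governed by a hypothesis test between the true prior and the adversary's prior.
- For databases, per-record PML protects attributes of many records. The optimal rates are $R^*$ for certainty, $R(Q)$ for near-certainty, and $\Lambda_\epsilon$ for entropy loss.

Some limitations remain. At fixed $\epsilon$, the first two rates are determined only up to an additive $O(\epsilon)$. The mechanisms in Theorem 4.3 come from random selection and need not be efficient. The disclosing outcome in part 1 of that theorem may be rare, as the definition of disclosure permits.

## References

- R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, A. Thakurta (2011). Noiseless database privacy. *ASIACRYPT*.
- I. Csiszár (1975). I-divergence geometry of probability distributions and minimization problems. *Annals of Probability* 3.
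- I. Csiszár, J. Körner (2011). *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed.
- P. Cuff (2016). Soft covering with high probability. *ISIT*.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth (2015). Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.
- C. Dwork, F. McSherry, K. Nissim, A. Smith (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
- C. Dwork, M. Naor (2010). On the difficulties of disclosure prevention in statistical databases or the case for differential privacy. *Journal of Privacy and Confidentiality* 2(1).
- L. Grosse, S. Saeidian, T. J. Oechtering, M. Skoglund (2026). Contraction and statistical inference under privacy for uniformly bounded distributions. arXiv:2609.28297.
- T. S. Han, S. Verdú (1993). Approximation theory of output statistics. *IEEE Trans. Inf. Theory* 39(3).
- J. Hayes, S. Mahloujifar, B. Balle (2023). Bounding training data reconstruction in DP-SGD. *NeurIPS*.
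- I. Issa, A. B. Wagner, S. Kamath (2020). An operational approach to information leakage. *IEEE Trans. Inf. Theory* 66(3).
- D. Kifer, A. Machanavajjhala (2011). No free lunch in data privacy. *SIGMOD*.
- M. Pathegama, A. Barg (2023). Smoothing of binary codes, uniform distributions, and applications. *Entropy* 25(11).
- B. Rassouli, F. E. Rosas, D. Gündüz (2020). Data disclosure under perfect sample privacy. *IEEE Trans. Inf. Forensics Security* 15.
- S. Saeidian, G. Cervia, T. J. Oechtering, M. Skoglund (2023). Pointwise maximal leakage. *IEEE Trans. Inf. Theory* 69(12).
- S. Saeidian, G. Cervia, T. J. Oechtering, M. Skoglund (2025a). Rethinking disclosure prevention with pointwise maximal leakage. *Journal of Privacy and Confidentiality* 15(1). arXiv:2303.07782.
- S. Saeidian, L. Grosse, P. Sadeghi, M. Skoglund, T. J. Oechtering (2024). Information density bounds for privacy. arXiv:2407.01167.
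- S. Saeidian, A. Yavuzyılmaz, L. Grosse, G. Schuppe, T. J. Oechtering (2025b). A tight context-aware privacy bound for histogram publication. *IEEE Signal Processing Letters* 32.
- Y. M. Shtarkov (1987). Universal sequential coding of single messages. *Problems of Information Transmission* 23(3).
- G. Wu, X. Zhang, Y. Qi, H. Wang, J. Wang, Y. He (2026). Maximal per-record leakage and leakage-distortion tradeoffs under entropy-constrained adversaries. arXiv:2602.00689.
- L. Yu, V. Y. F. Tan (2019). Rényi resolvability and its applications to the wiretap channel. *IEEE Trans. Inf. Theory* 65(3).
- H. Zhao, S. Saeidian, T. J. Oechtering (2026). Context-aware privacy bounds for linear queries. arXiv:2601.02855.

## Appendix A. Proofs for Section 3

Two devices are used in both appendices. The first appears in Saeidian et al. (2025a). The second is a simple form of the shattering construction of Issa et al. (2020).

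*Completion.* Let $\epsilon>0$, and let $h\ge0$ be nonzero. Output $1$ with probability $(1-e^{-\epsilon})h(x)/\max h$, and output $0$ otherwise. Then $h_1$ is proportional to $h$, and $h_0$ takes values in $[e^{-\epsilon},1]$. Outcome $0$ thus leaks at most $\epsilon$ under every prior, so only $h$ has to be checked.

*Padding.* Suppose $U$ has been defined on a nonempty set $A$ of secrets. Outside $A$, let $U$ be uniform over $N$ new labels. For large $N$, the most probable value of $U$ is one of the old labels.

### A.1. Proof of Theorem 3.1

Fix $y$ and $u$, and put $h=h_y/\max h_y$ and $a=a_u$. Then $0\le h,a\le1$, $\mathbb E_{P_X}h\ge s$ and $\mathbb E_{P_X}a\le q$. It follows that

$$
\mathbb E_{P_X}[h(1-a)]\ge s-q,\qquad \mathbb E_{P_X}[1-a]\ge1-q.
$$

By the definition of $\beta$,

$$
\mathbb E_{Q_X}[h(1-a)]\ge\beta(s-q),\qquad
\mathbb E_{Q_X}[ha]\le\mathbb E_{Q_X}a\le1-\beta(1-q).
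$$

Hence, whenever $Q_{U\mid Y=y}(u)>0$,

$$
\frac1{Q_{U\mid Y=y}(u)}=1+\frac{\mathbb E_{Q_X}[h(1-a)]}{\mathbb E_{Q_X}[ha]}\ge1+\frac{\beta(s-q)}{1-\beta(1-q)}.
$$

This proves (3). The bound is positive because $\beta(t)\ge t\min_xQ_X(x)/P_X(x)$.

For the converse, let $A$ be the longest final segment with $P_X(A)\le q$. It is nonempty under either hypothesis. Let $B$ be the shortest initial segment with $P_X(B)\ge s-P_X(A)$. Since $s\le1$, the two segments are disjoint.

Complete $h=\mathbf 1_{A\cup B}$ to a mechanism. It satisfies $(\epsilon,P_X)$-PML because $\mathbb E_{P_X}h\ge s$. Let $U$ be constant on $A$ and padded elsewhere, so that $H_\infty(P_U)=-\log P_X(A)\ge H$. Then

$$
H_\infty(Q_{U\mid Y=1})\le\log\Big(1+\frac{Q_X(B)}{Q_X(A)}\Big)
=\log\Big(1+\frac{\beta(P_X(B))}{1-\beta(1-P_X(A))}\Big).
$$

Under the first hypothesis, $P_X(A)=q$ and $P_X(B)=s-q$, which gives equality in (3). In general, $P_X(A)>q-p$ and $P_X(B)<s-q+2p$. Since $\beta$ is nondecreasing, $\beta(t)\le t$ and $\log(1+z)\le z$, we obtain (4). ∎

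### A.2. Proof of Corollary 3.2

Let $\beta_n$ be the function $\beta$ for the pair $(P_n,Q_n)$. Suppose $\beta_n(t)\to0$ along a subsequence for some $t\in(0,1)$, with optimal tests $\varphi_n$. The sets $A_n=\{\varphi_n\ge t/2\}$ satisfy $P_n(A_n)\ge t/2$ and $Q_n(A_n)\le2\beta_n(t)/t$, so contiguity fails. Under contiguity, (3) therefore gives

$$
\liminf_nr_n(\epsilon,H)\ge\liminf_n\log(1+\beta_n(s-q))>0.
$$

If contiguity fails, indicator tests show that $\liminf_n\beta_n(t)=0$ for some $t>0$. Choose $0<\epsilon<H$ with $s-q<t$. For large $n$, (4) gives $r_n(\epsilon,H)\le2\beta_n(t)/q$, so $\liminf_nr_n(\epsilon,H)=0$. ∎

## Appendix B. Proofs for Section 4

### B.1. Auxiliary Lemmas

The first lemma is the usual optimality condition for an information projection (Csiszár, 1975).

**Lemma B.1.** *The function $R$ has a minimizer $Q^*\in\mathcal P$ of full support, and $\mathbb E_T\phi_{Q^*}\ge R^*$ for every $T\in\mathcal P$.*

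*Proof.* A minimizer exists by compactness. If it vanished somewhere, the derivative of $R$ in the direction of $P$ would be $-\infty$, which contradicts minimality. The derivative at $Q^*$ in the direction of $T$ is therefore $\mathbb E_T\phi_{Q^*}-R^*$, and it must be nonnegative. ∎

The second lemma uses the hybrid argument familiar from group privacy.

**Lemma B.2.** *Let $h\ge0$ satisfy (5) on $\mathcal D^k$. For all $S,T\in\mathcal P^{\otimes k}$ and $x\in\mathcal D^k$,*

$$
\mathbb E_Sh\le e^{k\epsilon}\mathbb E_Th,\qquad
h(x)\prod_{i=2}^km(x_i)\le e^{k\epsilon}\mathbb E_Th.
$$

*Proof.* Averaging (5) over $d$ gives the following rule. If all factors of a product except possibly the $i$-th lie in $\mathcal P$, then the expectation of $h$ is at most $e^\epsilon$ times its expectation after the $i$-th factor is replaced by $T_i$. Applying the rule for $i=1,\dots,k$ proves the first inequality.

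For the second, let $S_1$ be the point mass at $x_1$. For $i\ge2$, choose $S_i\in\mathcal P$ with $S_i(x_i)=m(x_i)$. The left side equals $S(x)h(x)\le\mathbb E_Sh$, and the same $k$ replacements apply. ∎

For $x\in\mathcal D^n$, write $m(x)=\prod_im(x_i)$. Call $T$ a *test distribution* if it lies in $\mathcal P^{\otimes n}$, or has the form $S^{i\to d}$ with $S\in\mathcal P^{\otimes n}$. Every test distribution satisfies $T(x)\le m(x)/\mu$.

**Lemma B.3.** *There is $C_0=C_0(|\mathcal D|,\mu)\ge1$ with the following property. Let $0<\eta\le1$, $L=C_0n^2/\eta^3$ and $G\subseteq\mathcal D^n$. For $x\in G$, let $\xi_x$ be independent Bernoulli variables with means $\kappa(x)\ge\min\{1,Lm(x)\}$. Put $g(x)=\xi_x/\kappa(x)$ on $G$, and $g=0$ elsewhere. With probability at least $1-\mu^n/4$,*

$$
|\mathbb E_Tg-T(G)|\le\eta\qquad\text{for every test distribution }T.
$$

*Proof.* For fixed $T$, the difference is $\sum_{x\in G}T(x)(\xi_x/\kappa(x)-1)$. Terms with $\kappa(x)=1$ vanish. For the others, $T(x)/\kappa(x)\le v:=1/(L\mu)$. The terms are therefore independent, centered and bounded in absolute value by $v$, and their variances sum to at most $\sum_xvT(x)=v$. By Bernstein's inequality, the sum exceeds $\eta/2$ in absolute value with probability at most

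$$
2\exp\Big(-\frac{(\eta/2)^2}{2v+v\eta/3}\Big)\le2\exp\Big(-\frac{C_0\mu n^2}{12\eta}\Big).
$$

Let $\zeta=\eta\mu^n/(2n)$. Choose a $\zeta$-net of $\mathcal P$ in $\ell_1$ with at most $(3/\zeta)^{|\mathcal D|}$ points. At most $(1+n|\mathcal D|)(3/\zeta)^{n|\mathcal D|}$ test distributions can be built from this net. The logarithm of this number is $O(n^2/\eta)$, with a constant depending only on $|\mathcal D|$ and $\mu$. For large $C_0$, a union bound makes all their errors at most $\eta/2$, except with probability $\mu^n/4$.

Every test distribution is within $n\zeta$ in $\ell_1$ of one built from the net. Since $\kappa\ge\mu^n$, we have $|g-\mathbf 1_G|\le\mu^{-n}$. Passing to the net thus changes the error by at most $n\zeta\mu^{-n}=\eta/2$. ∎

### B.2. Proof of Theorem 4.2

Assume that $U$ depends on the first $k$ records, and fix $y$ and $u$. Average $h_y$ over the other records, using $P^{n-k}$ in part 1 and $Q^{n-k}$ in parts 2 and 3. The resulting function $h$ is nonzero and satisfies (5) on $\mathcal D^k$.

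In part 1, take $Q=Q^*$ and $T=P\times Q^{k-1}$. In parts 2 and 3, take $T=Q^k$. Let $\pi(x)=T(x)h(x)/\mathbb E_Th$ be the posterior of the first $k$ records, and let $\gamma=\mathbb E_\pi a_u$. Put $I=\{2,\dots,k\}$ in part 1 and $I=\{1,\dots,k\}$ otherwise, and let $\Phi(x)=\sum_{i\in I}\phi_Q(x_i)$. Lemma B.2 and $m\le1$ give

$$
\pi(x)\le e^{k\epsilon+\Phi(x)}P^k(x).
\tag{7}
$$

For $i\in I$, (5) shows that the marginal $\pi_i$ satisfies $\pi_i\le e^\epsilon Q$. We can therefore write $Q=e^{-\epsilon}\pi_i+(1-e^{-\epsilon})\nu$ for some distribution $\nu$. Consequently,

$$
\mathbb E_{\pi_i}\phi_Q-R(Q)=(1-e^{-\epsilon})(\mathbb E_{\pi_i}\phi_Q-\mathbb E_\nu\phi_Q)\le\epsilon\,b(Q).
$$

Together with (7), this yields

$$
D_{\mathrm{KL}}(\pi\|P^k)\le\theta:=k\epsilon+|I|\big(R(Q)+\epsilon\,b(Q)\big).
$$

The event $\{U=u\}$ has probability $\gamma$ under $\pi$, and at most $e^{-H}$ under $P^k$. Write $H_b$ for the binary Shannon entropy. The data-processing inequality gives

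$$
\gamma H-H_b(\gamma)\le D_{\mathrm{KL}}(\pi\|P^k)\le\theta.
\tag{8}
$$

*Part 1.* The hypothesis is exactly $H>\theta$. The left side of (8) tends to $H$ as $\gamma\to1$. Hence $\gamma\le\gamma_0$ for some $\gamma_0<1$ that does not depend on $y$ or $u$.

It remains to change the prior, as in Saeidian et al. (2025a, Theorem 3.4). For any adversary $Q_X$, let $r_-$ and $r_+$ be the minimum and maximum of $Q_X/(T\times P^{n-k})$. Both are positive and finite, and

$$
1-Q_{U\mid Y=y}(u)=\frac{\mathbb E_{Q_X}[h_y(1-a_u)]}{\mathbb E_{Q_X}h_y}\ge\frac{r_-}{r_+}(1-\gamma_0).
$$

This bound is uniform in $y$ and $u$, so $U$ is not disclosed.

*Part 2.* Apply (8) with $|I|=k$ and $H_b\le\log2$.

*Part 3.* Let $Q_\lambda$ be the distribution proportional to $Qe^{\lambda\phi_Q}$. Since $Q$ is interior and $\mathbb E_Q\phi_Q=R(Q)$, we can choose $\lambda\in(0,1]$ such that

$$
Q_\lambda\in\mathcal P,\qquad\log\mathbb E_Qe^{\lambda\phi_Q}\le\lambda\big(R(Q)+\delta/4\big).
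$$

By Lemma B.2,

$$
\mathbb E_\pi e^{\lambda\Phi}=\big(\mathbb E_Qe^{\lambda\phi_Q}\big)^k\,\frac{\mathbb E_{Q_\lambda^k}h}{\mathbb E_{Q^k}h}\le e^{k\lambda(R(Q)+\delta/4)+k\epsilon}.
$$

Put $\tau=k(R(Q)+\delta/2)$. Apply Markov's inequality on $\{\Phi>\tau\}$ and (7) on its complement. This gives

$$
\gamma\le\pi(\Phi>\tau)+e^{k\epsilon+\tau-H}\le e^{-k(\lambda\delta/4-\epsilon)}+e^{-k(\delta/2-\epsilon)}.
$$

The claim follows with $c=\lambda\delta/8$. ∎

### B.3. Proof of Theorem 4.3

Let $\eta=\epsilon/6$, and take $L$ from Lemma B.3. Since $\eta\le1/6$,

$$
\frac{1+\eta}{1-2\eta}\le(1+\eta)(1+3\eta)\le e^\epsilon.
\tag{9}
$$

Let $K\ge1$ bound the lengths of the ranges of $\phi_{Q^*}$, $\log m$ and $\log(Q/P)$ on $\mathcal D$. Put $t=K\big(1+\sqrt{n\log(2/\eta)}\big)$. Consider a sum of $n$ independent variables, each confined to an interval of length $K$. By Hoeffding's inequality, it falls more than $t-K$ below its mean with probability at most $\eta/2$.

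*Part 1.* Let $\Phi(x)=\sum_{i=1}^n\phi_{Q^*}(x_i)$ and $G=\{\Phi\ge nR^*-t\}$. By Lemma B.1, every test distribution has $\mathbb E_T\Phi\ge nR^*-K$, where the term $K$ accounts for a possible point-mass factor. Hence $T(G)\ge1-\eta$ for all test distributions.

Apply Lemma B.3 with $\kappa(x)=\min\{1,Lm(x)\}$, and let $A$ be the support of $g$. The expected value of $P^n(A)$ is at most

$$
L\sum_{x\in G}P^n(x)m(x)=L\sum_{x\in G}(Q^*)^n(x)e^{-\Phi(x)}\le Le^{t-nR^*}.
$$

By Markov's inequality, $P^n(A)\le2Le^{t-nR^*}$ with probability at least $1/2$. The conclusion of Lemma B.3 holds with probability at least $3/4$. Fix a realization for which both hold.

Then $\mathbb E_Tg\in[1-2\eta,1+\eta]$ for every test distribution. By (9), $g$ satisfies (5), and we complete it to a mechanism. Let $U$ be constant on $A$ and padded elsewhere. Outcome $1$ occurs only when $X\in A$, so it discloses $U$ to every adversary. Moreover,

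$$
H_\infty(P_U)=-\log P^n(A)\ge nR^*-t-\log(2L).
$$

*Part 2.* Write $\rho=\mathbb E_Q\log(1/m)$ and $\omega=D_{\mathrm{KL}}(Q\|P)$, so that $R(Q)=\rho+\omega$. Let

$$
G=\{x:\ m(x)\le e^{t-n\rho},\ \ P^n(x)\le e^{t-n\omega}Q^n(x)\}.
$$

Two applications of Hoeffding's inequality give $Q^n(G)\ge1-\eta$. Put $z=e^{n\rho-t}/L$ and $M=\max\{1,\lfloor z\rfloor\}$. Then $z/2\le M\le\mu^{-n}$, and $1/M\ge\min\{1,Lm(x)\}$ on $G$.

Choose $F:G\to\{1,\dots,M\}$ uniformly at random, and let $g_j(x)=M\,\mathbf 1\{x\in G,\ F(x)=j\}$. Lemma B.3 applies to each $g_j$ with $\kappa=1/M$. Since $M\mu^n/4<1$, we can fix $F$ so that its conclusion holds for all $j$.

Let the mechanism output $F(x)$ if $x\in G$, and a uniform element of $\{1,\dots,M\}$ otherwise. Then $Mh_j=g_j+\mathbf 1_{G^c}$, so $\mathbb E_T[Mh_j]\in[1-\eta,1+\eta]$ for every test distribution. By (9), the mechanism satisfies per-record $(\epsilon,\mathcal P)$-PML.

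Let $U=F(X)$ on $G$, padded elsewhere. After outcome $j$, the adversary $Q^n$ assigns to $\{U=j\}$ the probability

$$
\frac{\mathbb E_{Q^n}g_j}{\mathbb E_{Q^n}[Mh_j]}\ge\frac{1-2\eta}{1+\eta}\ge1-\epsilon.
$$

Under the true distribution,

$$
P_U(j)\le e^{t-n\omega}\,\frac{\mathbb E_{Q^n}g_j}{M}\le\frac{2e^{t-n\omega}}{M}\le4Le^{2t-nR(Q)}.
$$

Thus $H_\infty(P_U)\ge nR(Q)-2t-\log(4L)$. If $Q=P$ and $m$ is constant, then $G=\mathcal D^n$ and $Y=U=F(X)$, as claimed in Example 4.4.

*The error term.* Put $w=\log(2n/\epsilon)$. We have $t=O(\sqrt{nw})$ and $\log(4L)=O(w)$. If $w\le n$, both are $O(\sqrt{nw})$, as required. If $w>n$, then taking $C\ge R(Q)\ge R^*$ makes both claimed entropy bounds nonpositive, so they hold trivially. ∎

### B.4. Proof of Theorem 4.5

Write $\Lambda=\Lambda_\epsilon$.

*The bound.* Fix $d\in\mathcal D$. By the maximality of $\Lambda$ and the compactness of $\mathcal P$,

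$$
\max_{f\in\mathcal F}\min_{S\in\mathcal P}\big[\mathbb E_Sf-e^\Lambda S(d)\big]\le0.
$$

The expression is affine in each argument, and both sets are compact and convex. The minimax theorem provides $S_d\in\mathcal P$ such that $\mathbb E_{S_d}f\le e^\Lambda S_d(d)$ for all $f\in\mathcal F$. Taking $f\equiv1$ shows that $S_d(d)>0$. By homogeneity,

$$
\mathbb E_{S_d}f\le e^\Lambda S_d(d)\,\mathbb E_Pf
\tag{10}
$$

for every $f\ge0$ satisfying $\max f\le e^\epsilon\mathbb E_Sf$ for all $S\in\mathcal P$.

As in Section B.2, average $h_y$ under $P^{n-k}$ to obtain $h$ on $\mathcal D^k$. By (5), averaging $h$ over all coordinates but one, with factors from $\mathcal P$, produces a function to which (10) applies. Use (5) in the first coordinate and then (10) in each of the others:

$$
h(x)\prod_{i=2}^kS_{x_i}(x_i)
\le e^\epsilon\,\mathbb E_{P\times S_{x_2}\times\dots\times S_{x_k}}h
\le e^{\epsilon+(k-1)\Lambda}\Big(\prod_{i=2}^kS_{x_i}(x_i)\Big)\mathbb E_{P^k}h.
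$$

Cancelling the product and applying (2) proves the bound.

*The converse.* Let $d$ and $f$ satisfy (6) with $\lambda=\Lambda$. Put

$$
\bar f=\Big(1-\frac1n\Big)f+\frac1n,\qquad\sigma=\frac{e^\epsilon-1}n,\qquad\vartheta=\Big(1-\frac1n\Big)e^\Lambda.
$$

Then $\mathbb E_P\bar f=1$. For all $S\in\mathcal P$,

$$
\max\bar f+\sigma\le e^\epsilon\mathbb E_S\bar f,\qquad\vartheta S(d)\le\mathbb E_S\bar f.
$$

Define

$$
h(x)=\prod_{i=1}^n\bar f(x_i)+\sigma\vartheta^{n-1}\,\mathbf 1\{x=(d,\dots,d)\}.
$$

For any $T\in\mathcal P^{\otimes n}$, any $i$ and any $d'\in\mathcal D$,

$$
\mathbb E_{T^{i\to d'}}h\le\big(\bar f(d')+\sigma\big)\prod_{j\ne i}\mathbb E_{T_j}\bar f\le e^\epsilon\prod_{j=1}^n\mathbb E_{T_j}\bar f\le e^\epsilon\,\mathbb E_Th.
$$

So $h$ satisfies (5), and we complete it to a mechanism. Since $\vartheta P(d)\le1$, we have $\mathbb E_{P^n}h\le1+\sigma$. Finally, $(1-1/n)^{n-1}\ge e^{-1}$ gives

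$$
\ell_{P^n}(X\to1)\ge\log\frac{\sigma\vartheta^{n-1}}{1+\sigma}\ge(n-1)\Lambda-1-\log\Big(1+\frac n{e^\epsilon-1}\Big).
$$

∎
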